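\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\wt}{\widetilde\tau}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{A Short Proof of the Hankel Polynomial Formulas\\ for Rational Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a table $\{(x_j,y_j)\}_{j=1}^N$ with distinct nodes and nonzero values, Uteshev and Baravy showed that, under two nonvanishing conditions, the rational interpolant of a prescribed type exists, is unique, and is an explicitly normalized quotient of two Hankel polynomials. We prove this theorem, under the same hypotheses and over any field, from Lagrange's formula, one row operation and one column operation. We also give short proofs of their formulas for locating $E$ errors among $N$ values of a polynomial of degree less than $N-2E$ (with one sign corrected) and for the resultant, again for tables without zero values.

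\textbf{Keywords:} rational interpolation, Hankel polynomials, error correction, resultant.
\end{abstract}

\section{Introduction}

This note concerns interpolation by the \textbf{Hankel polynomials}
\begin{equation}\label{hankel}
\HH_k(x;c)=\begin{vmatrix}
c_0&c_1&\dots&c_k\\
\vdots&\vdots&&\vdots\\
c_{k-1}&c_k&\dots&c_{2k-1}\\
1&x&\dots&x^k
\end{vmatrix}
\end{equation}
of a sequence $c=(c_0,c_1,\dots)$. The coefficient of $x^k$ in (\ref{hankel}) is the \textbf{Hankel determinant} $H_k(c)=\det[c_{i+j}]_{i,j=0}^{k-1}$. We set $\HH_0=H_0=1$.

Consider a table
\begin{equation}\label{table}
\begin{array}{c|c|c|c}
x&x_1&\dots&x_N\\ \hline
y&y_1&\dots&y_N
\end{array}
\end{equation}
with distinct nodes $x_j$ and nonzero values $y_j$. With $W(x)=\prod_{j=1}^N(x-x_j)$, it defines two sequences
\begin{equation}\label{tau}
\tau_k=\sum_{j=1}^N\frac{y_jx_j^k}{W'(x_j)},\qquad
\wt_k=\sum_{j=1}^N\frac{x_j^k}{y_jW'(x_j)}\qquad(k\ge0).
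\end{equation}
We seek a fraction $p/q$ taking the tabulated values, where $\deg p\le n$, $\deg q\le m$ and $n+m+1=N$.

Cauchy \cite{Cauchy} solved this problem for generic data, and Jacobi \cite{Jacobi} wrote the denominator as $\HH_m(x;\tau)$. E\u{g}ecio\u{g}lu and Ko\c{c} \cite{EK} computed the interpolants by the three-term recurrence for orthogonal polynomials. Uteshev and Baravy \cite[Theorem 5.2]{UB} gave sufficient conditions for existence and uniqueness and expressed both $p$ and $q$, with their relative normalization, through (\ref{tau}). See also \cite{UB2,UBK}; our comparisons and theorem numbers refer to the text of \cite{UB}. The existence proof given there rests on the identity
\begin{equation}\label{introdual}
H_{m+1}(\tau)=(-1)^{N(N-1)/2}\,y_1\cdots y_N\,H_n(\wt).
\end{equation}
This is obtained by matching the terms of two Cauchy--Binet expansions, a computation presented for $n=2$, $m=3$. The identity is then applied a second time, to the table with one node deleted.

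In Sections \ref{Shankel} and \ref{Srat} we give a complete proof that needs neither (\ref{introdual}) nor the deletion of nodes. The point is that the normalizing factor $H_{m+1}(\tau)$ is just the coefficient of $x^n$ in the numerator belonging to Jacobi's denominator. No determinant has to be evaluated, and no sign has to be tracked.

The orthogonality relations we use are classical, and they appear in the uniqueness part of the proof in \cite{UB}. The closest argument known to us is Borodin's proof of the duality of orthogonal polynomials on a finite set \cite[Theorem 1]{Borodin}. In our notation it treats real tables with all $y_j/W'(x_j)>0$. Our first step, interpolating a weighted orthogonal polynomial and reading off the degree and leading coefficient, is the idea used there. Borodin expands the coefficients of the interpolant in elementary symmetric functions and identifies it as a member of a complete orthogonal system. We replace the expansion by a test against one monomial, and the orthogonal system by a column operation. The second change is needed for the full theorem, whose hypotheses do not guarantee that such a system exists (Example \ref{ex}). Another route, taken by Noumi \cite{Noumi} for hypergeometric bases, starts from determinants of order $N+1$ and reduces them to block triangular form. Our proof of the main theorem does without this reduction.

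Sections \ref{Serr} and \ref{Sres} are supplements. They treat the formulas of \cite{UB} for error location and for the resultant, and only there is the block reduction used, to evaluate constants.

\medskip
\textbf{Remark 1.1.} The ground field is arbitrary. The assumption that all $y_j\ne0$ is in force throughout.

\section{The Hankel Polynomials of a Table}\label{Shankel}

For a function $f$ on the nodes put
$$\av f=\sum_{j=1}^N\frac{f(x_j)}{W'(x_j)}.$$
Inside the brackets, $x$ and $y$ denote the functions with values $x_j$ and $y_j$. Thus $\tau_k=\av{yx^k}$ and $\wt_k=\av{x^k/y}$. For a polynomial $f$ of degree less than $N$, Lagrange's formula $f(x)=\sum_j\frac{f(x_j)}{W'(x_j)}\frac{W(x)}{x-x_j}$ gives
\begin{equation}\label{lagr}
\av f=\text{the coefficient of $x^{N-1}$ in $f$}.
\end{equation}

We need two standard properties of the determinant (\ref{hankel}).

\begin{lemma}\label{rowcol}
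Let $w$ be a function on the nodes and $c_i=\av{wx^i}$.
\begin{itemize}
\item[(a)] The sum $\av{wx^i\HH_k(x;c)}$ equals $0$ for $0\le i<k$ and $H_{k+1}(c)$ for $i=k$.
\item[(b)] If $f=f_0x^k+\dots+f_k$, where $f_0$ may vanish, and $\av{wx^if}=0$ for $0\le i<k$, then
$$H_k(c)\,f(x)=f_0\,\HH_k(x;c).$$
\end{itemize}
\end{lemma}

\textbf{Proof.} (a) By linearity, the summation replaces the last row of (\ref{hankel}) by $(c_i,\dots,c_{i+k})$. This repeats an earlier row if $i<k$ and produces $H_{k+1}(c)$ if $i=k$.

(b) Multiply the last column of (\ref{hankel}) by $f_0$ and add to it the preceding columns multiplied by $f_k,\dots,f_1$. It becomes $(0,\dots,0,f(x))^\top$. Expand along it. \qed

\section{Rational Interpolation}\label{Srat}

\textbf{Problem 1.} Let $n,m\ge0$ and $N=n+m+1$. Find polynomials $p,q$ with $\deg p\le n$ and $\deg q\le m$ such that
$$q(x_j)\ne0\quad\text{and}\quad p(x_j)=y_jq(x_j)\qquad(j=1,\dots,N).$$
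Two pairs count as the same solution if they differ by a common nonzero constant factor.

\begin{theorem}[Uteshev, Baravy]\label{main}
Suppose that
$$H_n(\wt)\ne0\qquad\text{and}\qquad\HH_m(x_j;\tau)\ne0\quad(j=1,\dots,N).$$
Then Problem 1 has exactly one solution. It satisfies $\deg p=n$ and is given by
\begin{equation}\label{sol}
p(x)=H_{m+1}(\tau)\,\HH_n(x;\wt),\qquad q(x)=H_n(\wt)\,\HH_m(x;\tau).
\end{equation}
\end{theorem}

\textbf{Proof.} Put $Q(x)=\HH_m(x;\tau)$, and let $P$ be the polynomial of degree $d<N$ with the nonzero values $P(x_j)=y_jQ(x_j)$. By Lemma \ref{rowcol}(a),
$$
\av{x^iP}=\av{yx^iQ}=\begin{cases}0&\text{if }0\le i<m,\\ H_{m+1}(\tau)&\text{if }i=m.\end{cases}
$$
On the other hand, $\av{x^{N-1-d}P}\ne0$ by (\ref{lagr}). Hence $N-1-d\ge m$, that is, $d\le n$. So $(P,Q)$ is a solution and, by (\ref{lagr}) again, the coefficient of $x^n$ in $P$ is $\av{x^mP}=H_{m+1}(\tau)$.

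Now let $(p,q)$ be any solution, and let $p_0$ be the coefficient of $x^n$ in $p$. For $0\le i<n$ we have $\av{x^ip/y}=\av{x^iq}=0$, because $\deg(x^iq)<N-1$. Lemma \ref{rowcol}(b) gives
\begin{equation}\label{rigid}
H_n(\wt)\,p(x)=p_0\,\HH_n(x;\wt).
\end{equation}
The left side is a nonzero polynomial. Therefore $p_0\ne0$, and $p$ is determined up to a constant factor. In turn $p$ determines $q$ through the $N>m$ values $q(x_j)=p(x_j)/y_j$. This proves uniqueness.

Finally, (\ref{rigid}) applied to $(P,Q)$ shows that the pair (\ref{sol}) equals $H_n(\wt)\cdot(P,Q)$. \qed

The next table satisfies the hypotheses although $H_m(\tau)=0$, so that the weights $y_j/W'(x_j)$ have no complete system of orthogonal polynomials.

\begin{example}\label{ex}
Solve Problem 1 with $n=m=1$ for the values $1,2,3$ at the nodes $-1,0,1$.
\end{example}

\textbf{Solution.} Here $(\tau_0,\tau_1,\tau_2)=(0,1,2)$ and $(\wt_0,\wt_1)=(1/6,-1/3)$. Thus
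$$\HH_1(x;\tau)=-1,\quad H_2(\tau)=-1,\quad \HH_1(x;\wt)=(x+2)/6,\quad H_1(\wt)=1/6,$$
and (\ref{sol}) gives $p=-(x+2)/6$, $q=-1/6$. \qed

\section{Polynomial Interpolation: Table with Errors}\label{Serr}

\textbf{Problem 2.} The table (\ref{table}) agrees with a polynomial $p(x)=p_0x^n+\dots+p_n$, $p_0\ne0$, except at exactly $E\ge0$ nodes $x_{e_1},\dots,x_{e_E}$, and $n<N-2E$. Find $p$ and the \textbf{error locator polynomial} $\Lambda(x)=\prod_{s=1}^E(x-x_{e_s})$.

\medskip
As in the method of Berlekamp and Welch \cite{BW}, we start from the fact that $y\Lambda=p\Lambda$ at every node. The following lemma exploits such a relation. It is a form of the familiar gap structure of Hankel polynomials (cf.\ \cite{GL}).

\begin{lemma}\label{gap}
Let $c_i=\av{wx^i}$. Suppose that $wb=a$ at the nodes, where $b$ is a monic polynomial of degree $\beta$, $a$ is a polynomial with leading coefficient $a_0\ne0$, and $r=N-1-\beta-\deg a\ge0$. Then
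$$\HH_\beta(x;c)=H_\beta(c)\,b(x),\qquad \HH_{\beta+r}(x;c)=(-1)^{r(r+1)/2}a_0^r\,\HH_\beta(x;c),$$
and $\HH_{\beta+s}(x;c)=0$ for $0<s<r$.
\end{lemma}

\textbf{Proof.} Let $0\le s\le r$. By adding multiples of earlier columns to later ones, turn the last row of $\HH_{\beta+s}$ into $(1,\dots,x^{\beta-1},b,xb,\dots,x^sb)$. Number the rows from $0$. The entry in row $i$ above $x^tb$ is now $\av{x^{i+t}a}$. By (\ref{lagr}), it is $0$ for $i+t<\beta+r$ and $a_0$ for $i+t=\beta+r$. So the last $s+1$ columns vanish in the first $\beta$ rows, and all entries above $b$ vanish. Hence
$$\HH_{\beta+s}(x;c)=(-1)^sH_\beta(c)\,b(x)\,\det\big[\av{x^{\beta+i+t}a}\big]_{0\le i<s,\ 1\le t\le s}.$$
The last matrix is empty for $s=0$ and has a zero first row for $0<s<r$. For $s=r$ it has $a_0$ on the antidiagonal and zeros above it, so its determinant is $(-1)^{r(r-1)/2}a_0^r$. \qed

To evaluate one constant we need (\ref{introdual}), which we prove by a block reduction like that in \cite[Section 3]{Noumi}. Put
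$$C=(-1)^{N(N-1)/2}\,y_1\cdots y_N.$$

\begin{lemma}\label{dual}
For $0\le k\le N$ one has $H_k(\tau)=C\,H_{N-k}(\wt)$.
\end{lemma}

\textbf{Proof.} For functions $f_1,\dots,f_N$ on the nodes let
$$D(f_1,\dots,f_N)=\det\big[\av{x^{i-1}f_\ell}\big]_{i,\ell=1}^N
=\det\Big[\frac{x_j^{i-1}}{W'(x_j)}\Big]_{i,j=1}^N\det\big[f_\ell(x_j)\big]_{j,\ell=1}^N.$$
This form is multilinear and alternating, and multiplying all its arguments by a function $g$ multiplies it by $\prod_jg(x_j)$. If $f_\ell=x^{N-\ell}$, then by (\ref{lagr}) the $\ell$th column of the first matrix has $1$ on the diagonal and zeros above it. Therefore
\begin{equation}\label{D}
H_k(\tau)=D(y,yx,\dots,yx^{k-1},\ x^{N-k-1},\dots,x,1).
\end{equation}
Dividing the arguments by $y$ and reversing their order divides $D$ by $C$. The result is the expression (\ref{D}) for $H_{N-k}(\wt)$. \qed

\begin{theorem}\label{errors}
In the setting of Problem 2, put $r=N-n-2E-1$ and
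$$\gamma=(-1)^{r(r+1)/2}p_0^r,\qquad
\kappa=\prod_{s=1}^E\frac{y_{e_s}-p(x_{e_s})}{W'(x_{e_s})}\prod_{1\le s<t\le E}(x_{e_t}-x_{e_s})^2.$$
Then
\begin{align}
\HH_E(x;\tau)&=\kappa\,\Lambda,&\HH_{N-n-E-1}(x;\tau)&=\gamma\kappa\,\Lambda,\label{e1}\\
\HH_{n+E}(x;\wt)&=\frac{\gamma\kappa}{C}\,p\Lambda,&\HH_{N-E-1}(x;\wt)&=\frac{\kappa}{C}\,p\Lambda.\label{e2}
\end{align}
In each line, the Hankel polynomials of orders strictly between the two displayed orders vanish identically.
\end{theorem}

\textbf{Proof.} For $0\le k\le2E-2$ we have $\av{x^kp}=0$ by (\ref{lagr}), so
$$\tau_k=\av{x^k(y-p)}=\sum_{s=1}^E\frac{y_{e_s}-p(x_{e_s})}{W'(x_{e_s})}\,x_{e_s}^k.$$
The Hankel matrix of order $E$ is thus $V\Delta V^\top$, where $V$ is the Vandermonde matrix of the erroneous nodes and $\Delta$ is diagonal with the displayed fractions as entries. Hence $H_E(\tau)=\kappa$. Lemma \ref{gap} with $(w,b,a)=(y,\Lambda,p\Lambda)$ now gives all the claims about $\tau$.

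The same lemma with $(w,b,a)=(1/y,\,p\Lambda/p_0,\,\Lambda/p_0)$ gives the claims about $\wt$ with some constant $\mu$ in place of $\kappa/C$. By (\ref{lagr}), Lemma \ref{rowcol}(a) and Lemma \ref{dual},
$$\mu=\av{x^{N-E-1}\mu\Lambda}=\av{x^{N-E-1}\HH_{N-E-1}(x;\wt)/y}=H_{N-E}(\wt)=\kappa/C.$$
\qed

\textbf{Remark 4.1.} This covers Theorems 3.3 and 4.1--4.5 of \cite{UB}, with no separate argument for multiple zeros of $p$ and without the assumption $p(x_{e_s})\ne0$. One sign differs. The sign factor of $\gamma$ equals $(-1)^{E+(N-n)(N-n-1)/2}$, whereas Theorems 4.2--4.5 of \cite{UB} print $N-n+1$ in place of $N-n-1$. Example 4.5 of that paper agrees with our formula: there $N=7$, $n=2$, $E=1$, $p_0=4$, and $\HH_3(x;\tau)=-16\,\HH_1(x;\tau)$.

\section{Resultant Interpolation}\label{Sres}

Let $p$ and $q$ have degrees $n,m\ge1$ and leading coefficients $p_0,q_0$. In Sylvester's form, their \textbf{resultant} $\mathcal R(p,q)$ is the determinant of the coefficients of
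\begin{equation}\label{sylv}
x^{m-1}p,\dots,xp,p,\ x^{n-1}q,\dots,xq,q
\end{equation}
in the basis $x^{n+m-1},\dots,x,1$. In particular, $\mathcal R(q,p)=(-1)^{mn}\mathcal R(p,q)$. Formula (\ref{D}) leads directly to \cite[Theorem 6.2]{UB}.

\begin{theorem}[Uteshev, Baravy]
Let $N=n+m+1$, let $p$ and $q$ be nonzero at every node, and let $y_j=p(x_j)/q(x_j)$. Then
\begin{align*}
\frac{H_m(\tau)}{q_0}=\frac{H_{m+1}(\tau)}{p_0}&=\frac{(-1)^{m(m+1)/2}\,\mathcal R(p,q)}{\prod_jq(x_j)},\\
\frac{H_n(\wt)}{p_0}=\frac{H_{n+1}(\wt)}{q_0}&=\frac{(-1)^{mn+n(n+1)/2}\,\mathcal R(p,q)}{\prod_jp(x_j)}.
\end{align*}
\end{theorem}

\textbf{Proof.} By (\ref{D}) with $k=0$, the value of $D$ on polynomials of degree less than $N$ is the determinant of their coefficients in the basis $x^{N-1},\dots,1$. Now take $k=m$ or $k=m+1$ in (\ref{D}), multiply all the arguments by $q$, and reverse the order of the first $m+1$ of them. This multiplies $D$ by $(-1)^{m(m+1)/2}\prod_jq(x_j)$. The new arguments are $x^nq$ or $x^mp$, respectively, followed by the list (\ref{sylv}). Only the first has degree $N-1$, so the new value is $q_0\mathcal R(p,q)$ or $p_0\mathcal R(p,q)$. This proves the first line. Exchanging $p$ and $q$ gives the second. \qed

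\section{Conclusions}

The theorem of Uteshev and Baravy follows from the linearity of the determinant (\ref{hankel}) in its last row and in its last column. Together with Lagrange's formula, the row gives existence and the normalizing factor, and the column gives uniqueness and the form of the numerator. The identity (\ref{introdual}) between the two families of Hankel determinants is not needed for this theorem. We have used it only to fix a constant in the error location formulas.

\end{document}
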